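# Determining the Minimax Excess Risk of an Arbitrary Hypothesis Class Under a General Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns agnostic learning with an arbitrary hypothesis class and an arbitrary continuous loss on compact spaces. The setting includes vector-valued regression, cost-sensitive classification, list prediction, abstention and partial concepts. We associate two combinatorial quantities with a class: a game value $V$ and, for finite loss matrices, a tie dimension $D$.

Our first result is that the minimax excess risk from $n$ examples converges to exactly $V$. Our second result describes the speed of convergence for every finite loss matrix. If $D\ge1$, the distance to $V$ is of order $\sqrt{D/n}$ for large $n$, with constants that depend only on the loss. If $D=0$, it is $O(\ln^2 n/n)$. No intermediate rate occurs, and the class is not assumed to be learnable or to satisfy uniform convergence.

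Applications to regression and list prediction, and some remaining questions, close the paper.

## Contents

1. Introduction
2. Brief Overview of Games and Empirical Processes
3. The Agnostic Learning Model with a General Loss
4. Free Sets and Their Values
5. The Tie Dimension
6. The Minimax Excess Risk of an Arbitrary Class
7. Open Questions
8. Conclusion

## 1 Introduction

An agnostic learner tries to predict nearly as well as the best member of a fixed class of hypotheses. Consider a machine that sorts letters. It may choose one destination, shortlist two, or pass the letter to a clerk, and each outcome has its own cost. How close can it come to the best rule in a given catalogue, and how many letters must it see first?

For binary classification both answers are classical. If the class has Vapnik–Chervonenkis (VC) dimension $1\le d<\infty$, the best worst-case excess risk is of order $\sqrt{d/n}$. If the dimension is infinite, it stays at $1/2$. A general loss allows more possibilities, because one prediction of the learner may be a good substitute for several predictions of the class. A class can then shatter arbitrarily large sets and still be learnable, and a class that is not learnable can still be approached to some positive accuracy. We extend both halves of the classical statement to general losses.

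### Outline

Sections 2 and 3 fix the tools and the model. Section 4 defines the sets of predictions among which a class can choose freely, and assigns a game to each of them. The supremum of the values of these games is $V$. Section 5 defines $D$, which counts independent ties between sets that attain $V$.

Section 6 reviews the known cases and then states and proves the two main theorems. The upper bounds cover Cartesian powers of the class by small families of set-valued functions, and apply a fixed map that turns each set into a prediction.

## 2 Brief Overview of Games and Empirical Processes

We write $\Delta(E)$ for the finitely supported distributions on a set $E$, and extend functions on $E$ linearly to $\Delta(E)$. The expectation of $w$ under $P$ is $Pw$. To avoid measurability conditions, all data distributions are discrete. The domain is an arbitrary nonempty set.

**Theorem 2.1 (minimax and strict complementarity [13]).** *Let $F$ be a real function on a product $\mathcal Z\times\mathcal Y$ of finite sets. Then*
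$$\min_{q\in\Delta(\mathcal Z)}\max_yF(q,y)=\max_{p\in\Delta(\mathcal Y)}\min_zF(z,p).$$
*Moreover, there is an optimal $q$ such that $F(q,y)$ equals this value only if $p(y)>0$ for some optimal $p$.*

**Theorem 2.2 (Sauer [21]).** *A family of subsets of a $\nu$-element set with VC dimension at most $D$, where $1\le D\le \nu$, has at most $(e\nu/D)^D$ members.*

**Theorem 2.3 (Dudley's entropy bound; see [23]).** *Let $Q$ be the empirical distribution of $n$ independent draws from $P$. Let $\mathcal G$ be a finite class of functions with values in an interval of length one, and let $N(\mathcal G,t,L_2(Q))$ be its covering number at radius $t$. For an absolute constant $C_0$,*
$$\mathbb E\max_{u\in\mathcal G}(Pu-Qu)\le\frac{C_0}{\sqrt n}\,\mathbb E\int_0^1\sqrt{\ln N(\mathcal G,t,L_2(Q))}\,dt.$$

We also need the sample compression bound of Littlestone and Warmuth [17], with a quadratic offset of the kind used in [16].

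**Proposition 2.4.** *Let $Q$ be as above and let $J$ be finite. For each $j\in J$, fix a set $I_j$ of at most $m$ sample positions. Let $w_j$ be a $[-2,2]$-valued function determined by the draws in those positions. Put $\Lambda=m+\ln(1+|J|)$. Then, for $0<\lambda\le1/4$,*
$$\mathbb E\max_j\,(Pw_j-Qw_j-\lambda Qw_j^2)_+\le\frac{\Lambda}{\lambda n},\qquad \mathbb E\max_j|Pw_j-Qw_j|\le16\sqrt{\Lambda/n}.$$

*Proof.* Denote the draws by $\zeta_i$ and set
$$Z_j=\sum_{i\notin I_j}\big(Pw_j-w_j(\zeta_i)-\lambda w_j(\zeta_i)^2\big).$$
We have $e^{-v-v^2}\le1-v$ for $|v|\le1/2$. Conditioning on the draws in $I_j$ therefore gives $\mathbb Ee^{\lambda Z_j}\le1$. By Jensen's inequality, $\mathbb E\max_j(Z_j)_+\le\ln(1+|J|)/\lambda$. The omitted positions contribute at most $4m\le m/\lambda$, which proves the first bound.

For the second, apply the first to $w_j$ and to $-w_j$ with $\lambda=\sqrt{\Lambda/n}$. If this number exceeds $1/4$, the claim is trivial. ∎

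## 3 The Agnostic Learning Model with a General Loss

Fix a domain $X$ and three nonempty compact metric spaces:

1. $\mathcal Y$, the labels;
2. $\mathcal Z$, the predictions available to the learner;
3. $\mathcal A$, the predictions available to the hypotheses.

The learner pays a continuous loss $\ell:\mathcal Z\times\mathcal Y\to[0,1]$, and a hypothesis pays a continuous loss $b:\mathcal A\times\mathcal Y\to[0,1]$. The usual model has $\mathcal Z=\mathcal A$ and $\ell=b$.

A *class* is a nonempty set $H\subseteq\mathcal A^X$, and a *predictor* is a map $f:X\to\Delta(\mathcal Z)$. We write $b_h(x,y)=b(h(x),y)$ and $\ell_f(x,y)=\ell(f(x),y)$. A *learner* maps samples to predictors. It may therefore randomize, and its output need not lie in $H$.

**Definition 3.1.** The *minimax excess risk* of $H$ is
$$M_n=\inf_{\text{learners}}\ \sup_P\Big(\mathbb E\,P\ell_{\hat f}-\inf_{h\in H}Pb_h\Big).$$
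Here $P$ is a distribution on $X\times\mathcal Y$, and $\hat f$ is the output on $n$ independent examples from $P$. The class is *agnostically learnable* if $\lim_nM_n\le0$.

The sequence $M_n$ is nonincreasing, since a learner can discard examples.

**Example 3.2 (regression).** Take $\mathcal A=\mathcal Z=\mathcal Y$ to be a compact convex set of diameter at most one in a normed space, and take both losses to be the distance.

**Example 3.3 (list prediction).** Let $\mathcal A=\mathcal Y$ be finite and let $b$ be the zero-one loss. The learner names a set $z$ of $s$ labels, where $1\le s<|\mathcal Y|$, and pays $\mathbf 1[y\notin z]$. The case $s=1$ is multiclass classification.

**Example 3.4 (partial concepts [2]).** Let $\mathcal Z=\mathcal Y=\{0,1\}$ and $\mathcal A=\{0,1,*\}$, with the zero-one loss. The prediction $*$ is always wrong.

## 4 Free Sets and Their Values

Shattering asks a class to choose freely between two alternatives at many points. We allow any finite number of alternatives. We also need to record when several such choices can be made on the same points.

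**Definition 4.1.** A *table* is a finite matrix $(A_{\sigma,t})$ of nonempty finite subsets of $\mathcal A$, with rows $\sigma$ and columns $t$. It is *free* for $H$ if, for every $N$ and every $\delta>0$, there are points $x_{t,1},\dots,x_{t,N}\in X$ for each column $t$ with the following property. For every row $\sigma$ and all choices $a_{t,i}\in A_{\sigma,t}$, some $h\in H$ satisfies
$$\operatorname{dist}(h(x_{t,i}),a_{t,i})<\delta\quad\text{for all }t,i.$$
The points need not be distinct. A set is *free* if its $1\times1$ table is free. A collection of sets is *jointly free* if it is empty or the one-row table listing it is free.

For finite $\mathcal A$, the displayed condition can be replaced by equality. Because points may repeat, a singleton is free exactly when it lies in the closure of the values taken by $H$. Free sets are the counterpart, for function classes, of the IN-tuples of Kerr and Li [15].

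For a finite index set $S$, let $H^S$ be the class of maps $x\mapsto(h_\sigma(x))_{\sigma\in S}$ with all $h_\sigma\in H$. For $T\subseteq\mathcal A^S$, let $T_\sigma$ be its projection to coordinate $\sigma$.

**Proposition 4.2.** *Deleting rows, deleting columns and repeating columns all preserve freeness. If $\mathcal A$ is finite and $T_1,\dots,T_r$ are jointly free for $H^S$, then the table $((T_t)_\sigma)$ is free for $H$.*

*Proof.* Deletion is immediate. To repeat a column, take $2N$ points for it and split them in half. For the last claim, lift each prescribed element of $(T_t)_\sigma$ to $T_t$, realize the lifted pattern in $H^S$, and take coordinate $\sigma$. ∎

Where a class can choose freely from $A$, it can use the best element of $A$ for each label. A learner that has not seen the label cannot. For nonempty closed $A\subseteq\mathcal A$ and $p\in\Delta(\mathcal Y)$, put
$$b_A(y)=\min_{a\in A}b(a,y),\qquad b_A(p)=\sum_yp(y)b_A(y),\qquad B(p)=\min_z\ell(z,p).$$

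**Definition 4.3.** The *value* of $A$ is
$$\operatorname{val}(A)=\inf_{q\in\Delta(\mathcal Z)}\max_y\,[\ell(q,y)-b_A(y)]=\sup_{p\in\Delta(\mathcal Y)}[B(p)-b_A(p)].$$
The *value of the class* is
$$V=\sup\{\operatorname{val}(A):A\text{ is free for }H\}.$$

The two expressions for $\operatorname{val}(A)$ agree by Theorem 2.1, applied to finite nets, and uniform continuity. Let $\omega$ be a nondecreasing modulus of continuity of $b$ in its first argument, uniform in $y$. The values of two sets at Hausdorff distance at most $\delta$ differ by at most $\omega(\delta)$.

**Example 4.4.** In Example 3.2, $\operatorname{val}(A)$ is the Chebyshev radius $\min_{z\in\mathcal Z}\max_{a\in A}\|z-a\|$.

*Proof.* The upper bound follows from $\|z-y\|-\|a-y\|\le\|z-a\|$. For the lower bound, restrict $y$ to $A$ and replace $q$ by its mean. ∎

**Example 4.5.** In Example 3.3, $\operatorname{val}(A)=(1-s/|A|)_+$.

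*Proof.* Let $\operatorname{top}_s(p)$ be the sum of the $s$ largest masses of $p$. Then
$$B(p)-b_A(p)=p(A)-\operatorname{top}_s(p)\le p(A)\,(1-s/|A|)_+.\tag{1}$$
The uniform distribution on $A$ attains the stated value. ∎

## 5 The Tie Dimension

We speak of the *finite case* when $\mathcal A$, $\mathcal Z$ and $\mathcal Y$ are finite. The domain and the class remain arbitrary. This section concerns the finite case.

**Definition 5.1.** A free set $A$ is *tight* at $p\in\Delta(\mathcal Y)$ if $B(p)-b_A(p)=V$. A label $y$ is *critical* for a family of free sets if all of them are tight at one distribution $p$ with $p(y)>0$.

Two sets that are tight at $p$ have the same expected loss there. If their losses differ at a label in the support of $p$, a small change of $p$ breaks the tie. The next definition counts how many ties can be broken independently.

**Definition 5.2.** The *tie dimension* $D$ is the supremum of the integers $r\ge1$ for which there are a free table $(A_{\sigma,t})$ with $\sigma\in\{0,1\}^r$ and $t\le r$, labels $y_t$, and real thresholds $\tau_t$ such that:

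1. $y_t$ is critical for the family of entries in column $t$;
2. $b_{A_{\sigma,t}}(y_t)>\tau_t$ if and only if $\sigma_t=1$.

If there is no such $r$, then $D=0$.

**Example 5.3.** Consider multiclass classification with a class whose only free sets are singletons. Then $V=0$, and every free singleton is tight at the uniform distribution. Definition 5.2 asks for examples $(x_t,y_t)$ on which $H$ realizes every pattern of right and wrong answers. Thus $D$ is the graph dimension, which for two labels is the VC dimension.

**Example 5.4.** Consider a partial concept class of finite VC dimension that takes some value other than $*$. No free set contains both $0$ and $1$, so $V=0$. The set $\{*\}$ is never tight. Every other free set contains exactly one label, has the loss of that label, and is tight at the uniform distribution. Thus $D$ is the VC dimension of the partial class.

## 6 The Minimax Excess Risk of an Arbitrary Class

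### 6.1 Previously known cases

The order $\sqrt{d/n}$ for binary classification is classical [3]. Mathiasen, Qian and Zhivotovskiy [18] refine it optimally in terms of the best achievable error. For finite label sets, learnability has been characterized under restrictions on the loss, such as vanishing exactly on the diagonal [6, 14] or being of forgiving zero-one type [22]. Separate theories treat partial concepts [2], list classification [11] and list regression [20]. Bousquet and Zhivotovskiy [7] show that abstention at a cost below $1/2$ gives VC classes a rate of order $1/n$, up to a logarithm.

Two lines of work are closest to our first theorem. For real-valued classes and the absolute loss, Bartlett and Long [5] located the attainable accuracy up to a constant factor, and Aiyer, Mansour, Moran, Shao and Waknine [1] found the optimal scale. For realizable learning with finitely many labels, Bressan et al. [8] showed that cost-sensitive guarantees can be boosted to thresholds given by games on subsets of labels. Their proof also passes through lists.

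To our knowledge, the agnostic limit for general continuous losses was not known, nor was the classification of rates for general finite losses.

### 6.2 Construction of lists

Let $\Sigma$ be finite and let $G\subseteq\Sigma^X$ be a class. A *list* is a map $L:X\to2^\Sigma$. We build lists from the patterns that $G$ fails to realize.

There are finitely many collections $\mathcal T$ of nonempty subsets of $\Sigma$. Hence there is one integer $N_0$ at which the condition of Definition 4.1 fails for every collection that is not jointly free. For each such $\mathcal T$, form a sequence $U_1,\dots,U_m$ containing each member $N_0$ times. Its length satisfies $m\le d:=N_02^{|\Sigma|}$. Fix a map
$$\pi^{\mathcal T}:X^m\to U_1\times\dots\times U_m$$
such that $\pi^{\mathcal T}(x_1,\dots,x_m)\ne(g(x_1),\dots,g(x_m))$ for all $g\in G$ and all points.

**Definition 6.1.** A *rule* consists of such a collection $\mathcal T$, an index $t\le m$, points $x_i$ for $i\neq t$, and symbols $a_1,\dots,a_{t-1}$. Its *target* is $U_t$.

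On input $x$, the rule evaluates $\pi^{\mathcal T}$ with $x$ in position $t$. If the first $t-1$ coordinates of the result are $a_1,\dots,a_{t-1}$, the rule *strikes* the symbol in coordinate $t$. Otherwise it is silent. A *completed rule* strikes a fixed default symbol of its target whenever it would have been silent.

Put $R=\lceil(2|\Sigma|)^{2d}\ln(2n)\rceil$. Fix $\kappa$ such that $|\Sigma|\eta^{-1}(2|\Sigma|/\eta)^d\le\eta^{-\kappa}$ for all $0<\eta\le1/2$.

**Definition 6.2.** Given a sample of size $n\ge2$, consider only rules whose points belong to it.

1. A *voted list* is specified by $R$ completed rules with target $T$, for each nonempty set $T\subseteq\Sigma$ that is not free. Let $e_T(x)\in T$ be the symbol that they strike most often at $x$, with ties broken in a fixed order. The list is $L(x)=\Sigma\setminus\{e_T(x):T\text{ nonempty and not free}\}$.
2. An *$\eta$-pruned list* is obtained from $L\equiv\Sigma$ by applying at most $\eta^{-\kappa}$ rules in succession. A rule acts at those $x$ where the current $L(x)$ equals its target, and there it deletes the symbol that it strikes, if any.

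From now on, $K,K_1,K_2$ denote constants that may depend on the class and the losses, but not on $n$, $\eta$ or the data distribution. A rule is described by at most $d$ sample positions and a bounded amount of other data. So Proposition 2.4 applies to functions indexed by lists, with
$$\Lambda\le K\ln^2n\ \text{ for voted lists},\qquad\Lambda\le K\eta^{-\kappa}\ln n\ \text{ for }\eta\text{-pruned lists}.\tag{2}$$

### 6.3 Main Results

**Theorem 6.3.** *For every class and all continuous losses on compact metric spaces, $M_n\ge V$ for every $n$, and*
$$\lim_{n\to\infty}M_n=V.$$
*In particular, $H$ is agnostically learnable if and only if no free set has positive value.*

**Theorem 6.4.** *In the finite case the tie dimension $D$ is finite, and the following hold.*

*(a) If $D\ge1$, then for all $n\ge n_0(H,\ell,b)$,*
$$c\sqrt{D/n}\le M_n-V\le C\sqrt{D/n},$$
*where $c,C>0$ depend only on $\ell$ and $b$. The lower bound holds for all $n\ge D$.*

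*(b) If $D=0$, then $0\le M_n-V\le K\ln^2n/n$ for all $n\ge2$.*

The upper bounds rest on four lemmas. The first two concern an arbitrary class $G\subseteq\Sigma^X$ and a sample with empirical distribution $Q$.

**Lemma 6.5.** *Every value of a voted list is empty or free. For each $g\in G$, some voted list satisfies $g(x)\in L(x)$ at every sample point.*

If a few errors are allowed, the frequent values of the list can be made jointly free.

**Lemma 6.6.** *For each $g\in G$ and $0<\eta\le1/2$, there is an $\eta$-pruned list $L$ such that $Q(g(x)\notin L(x))\le\eta$ and the collection $\{T\ne\emptyset:Q(L(x)=T)>\eta\}$ is jointly free.*

The other two lemmas concern the finite case. The first of them turns a set of tuples into a single prediction.

**Lemma 6.7.** *Let $S$ be finite, and let $T\subseteq\mathcal A^S$ be nonempty with all projections free for $H$. There is $q_T\in\Delta(\mathcal Z)$ such that, for all $a\in T$ and $y\in\mathcal Y$,*
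$$\ell(q_T,y)-V\le\frac1{|S|}\sum_{\sigma\in S}b(a_\sigma,y).\tag{3}$$
*Equality holds only if $y$ is critical for $\{T_\sigma\}_{\sigma\in S}$ and $b(a_\sigma,y)=b_{T_\sigma}(y)$ for every $\sigma$.*

For a list $L$ of $H^S$, define the predictor $f_L(x)=q_{L(x)}$. Where the lemma does not apply to $L(x)$, use an arbitrary fixed prediction. Write
$$u_L=\ell_{f_L}-V.$$
Since $|V|\le1$, the function $u_L-b_h$ takes values in $[-2,2]$. The last lemma says that hypotheses which nearly match all of these functions have a small cover.

**Lemma 6.8.** *Suppose $1\le D<\infty$. Let $S=\{0,1\}^{D+1}$, and let $k$ be the number of values taken by $b$. There is $K\ge2$ with the following property.*

*Let $0<\varepsilon\le1$ and $0<\eta\le\varepsilon^K/K$. Suppose that every $h\in H'\subseteq H$ satisfies $Qb_h\le Qu_L+\eta$ for all $\eta$-pruned lists $L$ of $H^S$. Then $H'$ has an $\varepsilon$-net of size at most $(12k/\varepsilon)^{2kD}$ for the pseudometric $Q(b_h\ne b_{h'})$.*

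### 6.4 Proofs

We first extract a useful rule from the missing patterns. The argument is a variant of Yao's next-bit argument [24].

**Proposition 6.9.** *Suppose that $\mathcal T$ is not jointly free. Let $g\in G$ and $0<\theta\le1/2$, and for each $T\in\mathcal T$ let $\mu_T$ be a distribution on the sample points. There is a rule on the sample, with target $T\in\mathcal T$, such that*
$$2\theta\alpha-\beta\ge\theta^d.$$
*Here $\alpha$ is the $\mu_T$-probability that the rule strikes a symbol, and $\beta$ is the $\mu_T$-probability that it strikes $g(x)$.*

*Proof.* Draw $x_i\sim\mu_{U_i}$ independently for $i\le m$. Let $v_t$ be the probability that $\pi^{\mathcal T}(x_1,\dots,x_m)$ and $(g(x_1),\dots,g(x_m))$ agree in their first $t$ coordinates. Then $v_0=1$ and $v_m=0$. At the first $t$ with $v_t<\theta^t$, we have
$$2\theta v_{t-1}-v_t\ge\theta^t\ge\theta^d.$$
Use this $t$, the random points $x_i$ for $i\ne t$, and $a_i=g(x_i)$. The resulting random rule has $\mathbb E\alpha=v_{t-1}$ and $\mathbb E\beta=v_t$, so some realization satisfies the claim. ∎

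The next proof follows the minimax-and-sampling method of Moran and Yehudayoff [19]. Boosting by the elimination of labels appears in [10].

*Proof of Lemma 6.5.* If $T=L(x)$ were nonempty and not free, it would both contain and exclude $e_T(x)$. This proves the first claim.

Fix a nonempty set $T$ that is not free, and a distribution $\mu$ on the sample points. Apply Proposition 6.9 with $\mathcal T=\{T\}$ and $\theta=1/(2|T|)$. It gives a rule with $\beta\le\alpha/|T|-\theta^d$. For some default symbol in $T$, the event that the rule is silent and $g(x)$ equals that symbol has probability at most $(1-\alpha)/|T|$. The completed rule therefore strikes $g(x)$ with $\mu$-probability at most $1/|T|-\theta^d$.

Since $\mu$ was arbitrary, Theorem 2.1 gives a distribution on completed rules with target $T$ that satisfies this bound at every sample point. Draw $R$ rules from it. By Hoeffding's inequality and a union bound, with positive probability fewer than $R/|T|$ of them strike $g(x)$, simultaneously at all sample points. The most frequently struck symbol receives at least $R/|T|$ votes. Hence $e_T(x)\ne g(x)$ on the sample. Doing this for every $T$ gives the list. ∎

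*Proof of Lemma 6.6.* Set $\theta=\eta/(2|\Sigma|)$ and start from $L\equiv\Sigma$. While the collection in the statement is not jointly free, apply Proposition 6.9 to it with $\mu_T=Q(\cdot\mid L(x)=T)$, and prune $L$ by the resulting rule.

A step with target $T$ lowers the mean list size under $Q$ by $Q(L=T)\alpha\ge\eta\theta^d$. It raises $Q(g\notin L)$ by at most $Q(L=T)\beta$, which is at most $2\theta$ times that decrease. The decreases sum to at most $|\Sigma|$. The process therefore stops within $|\Sigma|/(\eta\theta^d)\le\eta^{-\kappa}$ steps, with total error at most $2\theta|\Sigma|=\eta$. ∎

*Proof of Lemma 6.7.* Consider the game
$$F(z,y)=\ell(z,y)-V-\frac1{|S|}\sum_\sigma b_{T_\sigma}(y).$$
For every $p$,
$$\min_zF(z,p)=\frac1{|S|}\sum_\sigma\big(B(p)-b_{T_\sigma}(p)-V\big)\le0,$$
with equality exactly when all $T_\sigma$ are tight at $p$.

If the game has negative value, take any optimal $q_T$. If its value is zero, take the $q_T$ supplied by strict complementarity. In both cases $F(q_T,y)\le0$, with equality only at critical labels. The lemma now follows from $b_{T_\sigma}(y)\le b(a_\sigma,y)$. ∎

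*Proof of Lemma 6.8.* Put $r=D+1$.

*Step 1: shattered $r$-tuples are rare.* Fix a threshold $\tau$ and hypotheses $h_\sigma\in H'$ for $\sigma\in S$. For $t\le r$, define
$$E_t=\{(x,y):\ \text{for all }\sigma,\ \ b_{h_\sigma}(x,y)>\tau\iff\sigma_t=1\}.$$
We claim that
$$\min_tQ(E_t)\le K_1\eta.\tag{4}$$

Apply Lemma 6.6 to $g=(h_\sigma)_\sigma\in H^S$, with $\Sigma=\mathcal A^S$, and let $L$ be the resulting list. Call a sample example $(x,y)$ *exceptional* if $g(x)\notin L(x)$, or if the value $L(x)$ has $Q$-probability at most $\eta$. These examples have mass at most $(1+2^{|\Sigma|})\eta$.

At every other example, $L(x)$ belongs to the jointly free collection of Lemma 6.6. By Proposition 4.2, inequality (3) applies there with $T=L(x)$ and $a=g(x)$. Call the example *good* if equality holds, and *slack* otherwise. There are finitely many instances of (3), so each strict one has a gap of at least some $c_0>0$. Consequently,
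$$Qu_L\le\frac1{|S|}\sum_\sigma Qb_{h_\sigma}+2Q(\text{exceptional})-c_0Q(\text{slack}).$$
By assumption, the average on the right is at most $Qu_L+\eta$. It follows that the examples which are not good have mass at most $K_1\eta$.

Suppose that each $E_t$ contains a good example $(x_t,y_t)$. Put $A_{\sigma,t}=(L(x_t))_\sigma$. This table is free by Proposition 4.2, even if some of the sets $L(x_t)$ coincide. The equality case of Lemma 6.7 shows that $y_t$ is critical for column $t$ and that
$$b_{A_{\sigma,t}}(y_t)=b_{h_\sigma}(x_t,y_t).$$
The table thus satisfies Definition 5.2 with $D+1$ columns, a contradiction. Some $E_t$ therefore contains no good example, which proves (4).

*Step 2: counting.* We adapt Dudley's extraction argument [12]. Let $W=\lfloor(12k/\varepsilon)^{2kD}\rfloor+1$. Suppose that $H'$ contains $W$ hypotheses at pairwise distances greater than $\varepsilon$. Draw $\nu=\lfloor4\ln W/\varepsilon\rfloor\ge D$ examples independently from $Q$. The probability that two of the hypotheses have the same losses on all draws is at most $W^2e^{-\varepsilon\nu}/2<1/2$.

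For each of the $k$ values $\tau$ of $b$, consider the functions $\mathbf 1[b_h>\tau]$ given by these hypotheses. By (4), the probability that one of these $k$ families shatters some $r$ of the draws is at most
$$k\,\nu^rW^{2^r}K_1\eta\le K_2\,\varepsilon^{-K_2}\eta.$$
This is below $1/2$ when $K$ is large enough.

Hence there is an outcome in which all $W$ loss vectors are distinct and every thresholded family has VC dimension at most $D$. A loss vector is determined by its thresholded versions, so Theorem 2.2 gives $W\le(e\nu/D)^{kD}$. Put $v=\ln W/(kD)$. Then
$$e^v\le4ekv/\varepsilon\le4ek\,e^{v/2}/\varepsilon.$$
Thus $e^{v/2}<12k/\varepsilon$, contrary to the choice of $W$. A maximal separated subset of $H'$ is the required net. ∎

We now prove the two theorems.

*Proof of Theorem 6.3.* *Lower bound.* Fix a free set $A$, a distribution $p\in\Delta(\mathcal Y)$, an integer $N$ and $\delta>0$. Take points $x_1,\dots,x_N$ from Definition 4.1. Draw $y_1,\dots,y_N$ independently from $p$, and let $P$ return $(x_i,y_i)$ for a uniform index $i$.

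By freeness, $\mathbb E\inf_hPb_h\le b_A(p)+\omega(\delta)$. At most $n$ indices are sampled. Given those indices, each remaining label has law $p$ and is independent of the learner's output. So the learner's expected risk is at least $B(p)-n/N$. Let $N\to\infty$ and $\delta\to0$, and take suprema over $p$ and $A$. This gives $M_n\ge V$.

*Upper bound.* Fix $\varepsilon>0$ and a finite $\varepsilon$-net $\Sigma\subseteq\mathcal A$. Round the values of each hypothesis to $\Sigma$, obtaining a class $G$. Let $A_\varepsilon$ have the largest value among the sets free for $G$. For each such free set $T$, choose $q'_T\in\Delta(\mathcal Z)$ with
$$\ell(q'_T,y)\le b_T(y)+\operatorname{val}(A_\varepsilon)+\varepsilon\quad\text{for all }y.$$
Choose $q'_\emptyset$ arbitrarily.

The learner minimizes empirical risk among the predictors $x\mapsto q'_{L(x)}$, where $L$ is a voted list of $G$. By Lemma 6.5, for every $h\in H$ its empirical risk is at most $Qb_h+\operatorname{val}(A_\varepsilon)+\varepsilon+\omega(\varepsilon)$. By Proposition 2.4 and (2), the expected difference between its true and empirical risks tends to zero, uniformly in $P$. Hence
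$$\lim_nM_n\le\operatorname{val}(A_\varepsilon)+\varepsilon+\omega(\varepsilon).\tag{5}$$

By compactness, along some sequence $\varepsilon\to0$ the sets $A_\varepsilon$ converge in Hausdorff distance to a closed set $A^*$. Every nonempty finite $A\subseteq A^*$ is free for $H$. Indeed, a pattern in $A^N$ can be approximated by one in $A_\varepsilon^N$, which is realized by the rounding of a hypothesis. The error tends to zero with $\varepsilon$, independently of $N$.

Approximating $A^*$ by its finite subsets gives $\operatorname{val}(A^*)\le V$. Since $\operatorname{val}(A_\varepsilon)\to\operatorname{val}(A^*)$, inequality (5) finishes the proof. ∎

*Proof of Theorem 6.4.* **The lower bound and the finiteness of $D$.** We use Assouad's method. Take a table as in Definition 5.2 with $r\le n$ columns. Let $p_t$ witness that $y_t$ is critical.

For fixed losses there are finitely many possibilities for $V$, for the family of entries of a column, and for a label. We may thus assume $p_t(y_t)\ge\rho$, where $0<\rho\le1$ depends only on the losses. Let $\gamma$ be the least gap between distinct values of $b$. Moving the thresholds to midpoints, we may also assume $|b_{A_{\sigma,t}}(y_t)-\tau_t|\ge\gamma/2$.

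Set $\delta=(\rho\gamma/8)\sqrt{r/n}$. Draw $\sigma$ uniformly from $\{0,1\}^r$, put $\xi_t=2\sigma_t-1$, and define
$$p_{\sigma,t}=p_t-\delta\xi_t(\mathbf 1_{y_t}-p_t),$$
where $\mathbf 1_{y_t}$ is the point mass at $y_t$. These are probability distributions because $\delta\le\rho$. Take points $x_{t,i}$, $i\le N$, from Definition 4.1, and give them independent labels $y_{t,i}\sim p_{\sigma,t}$. Let $P$ return $(x_{t,i},y_{t,i})$ for a uniform pair $(t,i)$.

Write $\beta_t=B(p_t)-V$. Tightness gives
$$b_{A_{\sigma,t}}(p_{\sigma,t})=\beta_t-\delta\xi_t\big(b_{A_{\sigma,t}}(y_t)-\tau_t\big)-\delta\xi_t(\tau_t-\beta_t).$$
The last term has mean zero, and $\xi_t(b_{A_{\sigma,t}}(y_t)-\tau_t)\ge\gamma/2$. Freeness therefore yields
$$\mathbb E\inf_hPb_h\le\frac1r\sum_tB(p_t)-V-\frac{\delta\gamma}2.\tag{6}$$

Reveal the sampled indices to the learner. Let $n_t$ count the draws from column $t$, and let $m_t$ be the posterior mean of $\xi_t$. An unseen label in column $t$ has conditional law $p_t-\delta m_t(\mathbf 1_{y_t}-p_t)$. Every prediction thus has expected loss at least $B(p_t)-\delta|m_t|$ on it.

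Only labels in column $t$ carry information about $\xi_t$. Given the indices, $\mathbb E|m_t|$ is the total variation distance between the two possible laws of those observed labels. We have
$$\mathrm{KL}(p_{\sigma,t}\|p_t)\le\chi^2(p_{\sigma,t}\|p_t)\le\delta^2/\rho.$$
Pinsker's inequality and the triangle inequality bound that distance by $\delta\sqrt{2n_t/\rho}$. Since $\mathbb En_t=n/r$, we get $\mathbb E|m_t|\le\gamma/4$. Hence
$$\mathbb E\,P\ell_{\hat f}\ge\frac1r\sum_tB(p_t)-\frac{\delta\gamma}4-\frac n{rN}.$$
Subtracting (6) and letting $N\to\infty$ gives
$$M_n-V\ge\frac{\rho\gamma^2}{32}\sqrt{r/n}.$$

A table satisfying Definition 5.2 contains one with any smaller positive number of columns. If $D$ were infinite, we could take $r=n$ for every $n$, contradicting Theorem 6.3. So $D$ is finite, and $r=D$ gives the lower bound in (a).

**The upper bound in (a).** By monotonicity, it suffices to treat samples of size $2n$ with $n$ large. Let $Q$ and $Q'$ be the empirical distributions of the two halves. Put $S=\{0,1\}^{D+1}$, take the constant $\kappa$ belonging to $H^S$, and set $\eta=n^{-1/(4\kappa+4)}$. The learner proceeds as follows.

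1. On the first half, form all voted lists of $H$ and all $\eta$-pruned lists of $H^S$. Let $L_0$ minimize $Qu_L$ among them.
2. Put $H'=\{h\in H:Qb_h\le Qu_{L_0}+\eta\}$. For each $h\in H'$, take a voted list $L_h$ of $H$ that contains $h$ on the first half.
3. Put $\mathcal G=\{u_{L_0}\}\cup\{u_{L_h}:h\in H'\}$. Output a predictor whose function $\hat u\in\mathcal G$ minimizes $Q'u$.

Lemma 6.7, with a one-element index set, gives $u_{L_h}\le b_h$ on the first half.

*The family $\mathcal G$ contains a good predictor.* Fix $h\in H$. There is $u\in\mathcal G$ such that $w=u-b_h$ satisfies
$$Qw+(\eta/4)Qw^2\le0.$$
If $h\in H'$, take $u=u_{L_h}$, for which $-2\le w\le0$ on the first half. Otherwise take $u=u_{L_0}$, for which $Qw<-\eta$ and $w^2\le4$. Proposition 2.4 and (2) now give
$$\mathbb E\min_{u\in\mathcal G}Pu-Pb_h\le\frac{K\eta^{-\kappa-1}\ln^2n}{n}=Kn^{-3/4}\ln^2n.\tag{7}$$

*The family $\mathcal G$ has small entropy.* For $h\in H'$ we have
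$$Q(b_h-u_{L_h})\le Qb_h-Qu_{L_0}\le\eta.$$
The integrand lies in $[0,2]$, so $Q(b_h-u_{L_h})^2\le2\eta$.

Put $\varepsilon_n=(K\eta)^{1/K}\ge\eta$, with $K$ from Lemma 6.8. For $\varepsilon_n\le\varepsilon\le1$, that lemma applies to $H'$. If $h,h'\in H'$ and $Q(b_h\ne b_{h'})\le\varepsilon$, then
$$\|u_{L_h}-u_{L_{h'}}\|_{L_2(Q)}\le2\sqrt{2\eta}+\sqrt\varepsilon\le4\sqrt\varepsilon.$$

To pass from $Q$ to $Q'$, let $\Gamma$ be the maximum of $|(Q-Q')(u_L-u_{L'})^2|$ over pairs of voted lists of $H$. Apply Proposition 2.4 to the first half, and then to the second half conditionally on the first. This gives $\mathbb E\Gamma\le K\ln n/\sqrt n$. Since $\eta\ge n^{-1/4}$, Markov's inequality yields
$$\Pr(\Gamma>\eta)\le Kn^{-1/4}\ln n.$$
On the event $\Gamma\le\eta$, we conclude that
$$N(\mathcal G,5\sqrt\varepsilon,L_2(Q'))\le1+(12k/\varepsilon)^{2kD}\qquad(\varepsilon_n\le\varepsilon\le1).$$

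At radii below $5\sqrt{\varepsilon_n}$, and on the event $\Gamma>\eta$, use $\ln|\mathcal G|\le K\ln^2n$. Both contribute $o(1)$ to the expected entropy integral, because $\varepsilon_n$ decays as a power of $n$. That expected integral is therefore at most
$$\int_0^1\sqrt{\ln\big(1+(300k/t^2)^{2kD}\big)}\,dt+o(1)\le C_1\sqrt D+o(1).$$
Here $C_1$ depends only on $k$, and the $o(1)$ term is uniform in $P$.

Given the first half, $\mathcal G$ is fixed. Empirical risk minimization on the second half and Theorem 2.3 give
$$\mathbb E\Big(P\hat u-\min_{u\in\mathcal G}Pu\Big)\le\mathbb E\max_{u\in\mathcal G}(Pu-Q'u)\le\frac{C_0C_1\sqrt D+o(1)}{\sqrt n}.$$
Add (7) and recall that $P\hat u=P\ell_{\hat f}-V$. This proves (a).

**Part (b).** The learner below is a variant of Audibert's two-step estimator [4]. The use of a hedge between two hypotheses also underlies [7].

Let $T\subseteq\mathcal A^{\{0,1\}}$ be free for $H^{\{0,1\}}$. Its two projections form a free table with one column. Since $D=0$, the functions $b_{T_0}$ and $b_{T_1}$ agree at every label critical for this column. Equality in (3) therefore forces
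$$\ell(q_T,y)-V=b(a_0,y)=b(a_1,y).$$
There are finitely many choices of $T$, $a\in T$ and $y$. So there is $0<\lambda\le1/4$ such that, with $u=\ell(q_T,y)-V$ and $b_i=b(a_i,y)$, we always have
$$u+2\lambda(u-b_0)^2+2\lambda(b_0-b_1)^2\le\frac{b_0+b_1}2.\tag{8}$$

The learner first finds $\hat h\in H$ minimizing $Qb_h$. It then outputs $f_{\hat L}$, where $\hat L$ minimizes
$$Qu_L+2\lambda Q(u_L-b_{\hat h})^2$$
over the voted lists of $H^{\{0,1\}}$.

Fix $h\in H$. By Lemma 6.5, some voted list contains the pair $(\hat h,h)$ on the whole sample. Comparing $\hat L$ with this list and using (8), we obtain
$$Qu_{\hat L}+2\lambda Q(u_{\hat L}-b_{\hat h})^2+2\lambda Q(b_{\hat h}-b_h)^2\le\frac{Qb_{\hat h}+Qb_h}2\le Qb_h.$$
Since $(v+v')^2\le2v^2+2v'^2$, the function $w=u_{\hat L}-b_h$ satisfies $Qw+\lambda Qw^2\le0$. Proposition 2.4 and (2) give $\mathbb E\,Pw\le K\ln^2n/n$, which proves (b). ∎

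### 6.5 Two applications

**Corollary 6.10.** *For regression in a compact convex subset of a normed space, as in Example 3.2, $\lim_nM_n$ is the supremum of the Chebyshev radii of the free sets.*

This is Theorem 6.3 combined with Example 4.4. On an interval, the radius of a set is determined by its two extreme points. In the plane, pairs no longer suffice. Take a Euclidean equilateral triangle of side one. The class of all maps from $\mathbb N$ to its vertices has limit $1/\sqrt3$. The subclass of maps that omit at least one vertex has the same free pairs, but its limit is $1/2$.

**Corollary 6.11.** *For prediction with lists of size $s$, as in Example 3.3, let $s^*$ be the largest size of a free set. Then*
$$\lim_nM_n=(1-s/s^*)_+.$$
*If $s\ne s^*$, the distance to the limit is $O(\ln^2n/n)$.*

*Proof.* The limit follows from Example 4.5. Suppose that $A$ is tight at $p$. If $s<s^*$, inequality (1) forces $p(A)=1$. If $s>s^*$, then $p(A)=\operatorname{top}_s(p)$ with $|A|<s$, which again forces $p(A)=1$. In both cases $b_A$ vanishes on the support of $p$. Hence $D=0$, and Theorem 6.4(b) applies. ∎

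The slow rate can occur when $s=s^*$. Let $s=2$, and let $H$ consist of all maps $\mathbb N\to\{1,2\}$ and all maps $\mathbb N\to\{3,4\}$. The sets $\{1,2\}$ and $\{3,4\}$ form a free column and are both tight at the uniform distribution. Thus $D\ge1$, and $M_n$ is of order $n^{-1/2}$. Every finite subclass, however, has $s^*=1$ and enjoys the fast rate. This is why Definition 5.2 must use sets of predictions as its entries.

## 7 Open Questions

Theorem 6.4(b) is only an upper bound. Which rates occur when $D=0$, and are two logarithms ever necessary? It would also be useful to have good estimates of the threshold $n_0$ in part (a), which our proof makes very large.

Theorem 6.3 needs compactness. Brukhim et al. [9] construct a class with infinitely many labels and Natarajan dimension one that is not learnable. Its only free sets are singletons, so the formula would incorrectly give zero. Is there an equally explicit game that gives the exact limit in such cases?

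Finally, for infinite compact prediction spaces we have determined the limit but not the rate. Answering this would require a version of the tie dimension that depends on both the accuracy of freeness and the accuracy of tightness.

## 8 Conclusion

For continuous losses on compact spaces, the limiting minimax excess risk of a class is the supremum of the values of one-round games played on its free sets. For finite loss matrices, ties among the maximizing sets govern the approach to this limit. A tie dimension $D\ge1$ gives the order $\sqrt{D/n}$, and tie dimension zero gives $O(\ln^2n/n)$.
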